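# Constant-Overhead Packets for Entropy-Encoded Distributed Mean Estimation via Random Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed mean estimation algorithms such as DRIVE save bandwidth by entropy encoding a quantized gradient. On a lossy network, each packet should be decodable by itself, so it must reveal both the values it carries and their positions. We ask how many bits this costs. If $L$-bit packets carry consecutive runs of coordinates, the cost is $\Theta(\log L)$ bits per packet. We show that the optimal cost is $\Theta(1)$. For equally spaced quantization levels, it lies asymptotically between $\log_2 e\approx1.44$ and $\log_2(e\pi^2/6)\approx2.16$ bits per packet. The lower bound applies however slightly the level probabilities differ from uniform.

## 1 Introduction

In Distributed Mean Estimation (DME), a Parameter Server (PS) averages $d$-dimensional vectors that it receives from clients in compressed form. DRIVE [1] compresses a vector by rotating it at random and keeping the signs. Vargaftik et al. [2], in work that later became EDEN [3], extended it in two directions. They lowered the error by entropy encoding a finer quantization, and they handled packet loss by replacing missing coordinates with zeros. They also observed that the two extensions conflict: an arithmetic code does not survive a loss, and encoding packets separately adds overhead [2, Section 4.4]. We study how small this overhead can be.

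The difficulty is that packets have a fixed size, while information content is random. A fixed set of coordinates with entropy about $L$ has information content that fluctuates by $\Theta(\sqrt L)$ bits. Variable-to-fixed codes [4] fill a packet to within $O(1)$ bits, but do not tell the PS where its contents start. The usual remedy, used for example in video slices [5], is to add a starting address, which takes logarithmically many bits.

Other techniques give up separate decoding. EREC [6] moves the excess of long blocks into the slack of short ones, so decoding a block may require several slots. Locally decodable source codes [7, 8] recover a symbol from a few stored positions, which need not lie in one packet. We know of no earlier sublogarithmic upper bound for separately decodable packets, and of no lower bound that allows arbitrary layouts.

We give a layout with constant overhead. Nearly every packet holds one predetermined block and a second block, chosen from a random list to fill the remaining space. We then prove that no layout achieves less than $\log_2e$ bits per packet asymptotically.

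## 2 Preliminaries

Each client shares randomness with the PS. As in [2], packets carry sequence numbers, which we do not count toward their size.

**Notation:**

- $Q$ is a fixed set of quantization levels, and $p_q=\Pr[Q(z)=q]$ for $z\sim\mathcal N(0,1)$.
- The *information* of a level is $\iota(q)=\ln(1/p_q)$, and that of a string is the sum over its entries. The entropy is $H=\mathbb E[\iota]$ nats, or $H_Q=H/\ln2$ bits.
- A packet has $L$ bits, which is $\lambda=L\ln2$ nats.
- $\Gamma_Q$ is the additive group generated by the differences $\iota(q)-\iota(q')$.

We assume that $p$ is not uniform and that $\sum_q\sqrt{p_q}<\infty$. The two theorems use nothing else about $p$. All limits are taken as $L\to\infty$ with $d/L^2\to\infty$ and $d\le L^{O(1)}$. The condition $d/L^2\to\infty$ makes the fluctuation of the whole vector's information negligible per packet.

**Problem formulation:** A *packet code* maps $\mathbf q\in Q^d$, with i.i.d. entries of law $p$, to words $M_1,\dots,M_m\in\{0,1\}^L$. From $j$, $M_j$ and the shared randomness alone, the PS computes a *footprint* $F_j\subseteq\{1,\dots,d\}$ and a value for each coordinate in it. The code *succeeds* if all these values are correct and the footprints cover all coordinates. Footprints may overlap and may depend on $\mathbf q$ arbitrarily. The *overhead*, in bits per packet, is
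$$r=L-\frac{d\,H_Q}{m}.$$

A code is *in-order* if each packet is decoded to the two endpoints of its footprint and, on success, $F_j=(c_{j-1},c_j]$ with $0=c_0\le\dots\le c_m=d$.

## 3 DRIVE with Entropy Encoding

**Clients:** A client with input $x\ne0$ draws a uniform rotation $R$ and an independent $\rho\sim\chi_d$. It computes $y=\rho Rx/\|x\|$ and $\mathbf q=Q(y)$. Using $\rho$ in place of $\sqrt d$ makes $y$ exactly standard normal, so $\mathbf q$ has i.i.d. entries. Following the fixed-scale variant in [1], the scale is $S=\|x\|/\kappa$, where $\kappa=\mathbb E[\langle y,\mathbf q\rangle/\|y\|]$.

**PS:** Without losses, the estimate is $\hat x_0=S R^{-1}\mathbf q$. Given $y$, the rotation is uniform among those taking $x/\|x\|$ to $y/\|y\|$. Hence
$$\mathbb E[R^{-1}\mathbf q\mid y]=\frac{\langle y,\mathbf q\rangle}{\|y\|}\cdot\frac{x}{\|x\|},$$
and $\hat x_0$ is unbiased. We denote its vNMSE, $\mathbb E\|\hat x_0-x\|^2/\|x\|^2$, by $v_0$.

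## 4 Encoding Each Packet Separately

### 4.1 Pairing Blocks

We cut $\mathbf q$ into blocks that each fill half a packet on average. Half of the blocks are *anchors* and half are *partners*. Packet $j$ carries anchor $j$ and a partner whose information nearly fills the remaining space. Information is measured in steps of size $\sigma$, and the number of unused steps is the pair's *slack*.

A random partner gives a prescribed slack with probability about $L^{-1/2}$. The packet therefore needs a list of about $\sqrt L$ candidates, and a pointer into this list takes $\frac12\log_2L$ bits. However, the anchor and the slack reveal the partner's information, which shortens the partner's description by the same $\frac12\log_2L$ bits. What remains is a matching problem in a sparse random graph.

**Algorithm 1** Packet encoding by random assignment

| Client | Parameter Server (PS) |
|---|---|
| 1: Cut $\mathbf q$ into anchors $a_j$, partners $b_k$ and a small remainder. | 1: Generate the candidate lists from the shared randomness. |
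| 2: Join $j$ to $k$ if the pair fits and $k$ is on $j$'s list for this anchor size and slack. | 2: Decode each received packet $j$ with its own codebook. |
| 3: Find a matching with small total slack. | 3: For a triple $(a,k,b)$, write $a$ at anchor $j$ and $b$ at partner $k$. |
| 4: For each matched pair, send the rank of $(a_j,k,b_k)$ in the codebook of packet $j$. | 4: For an overflow packet, write the values at the listed addresses. |
| 5: Send all other coordinates in *overflow* packets, with explicit addresses. | 5: Set all missing coordinates to zero. |

Appendix A gives the parameters and proves the following theorem.

**Theorem 1.** *Fix a positive $\sigma\in\Gamma_Q$. Algorithm 1 gives a packet code with disjoint footprints that succeeds with probability $1-o(1)$ and has*
$$r\le\log_2\frac{e\pi^2}{6}+6\sigma+o(1).$$

The overhead is thus $O(1)$ for every $Q$ we consider. If $\Gamma_Q$ is dense, we may let $\sigma$ tend to zero slowly and obtain $r\le2.161+o(1)$.

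Matching large items with small ones is classical in bin packing [9], and choosing among random candidates is the idea behind cuckoo hashing [10]. The constant $\pi^2/6$ comes from Aldous's theorem on random assignment [11].

**Equal intervals:** The group is dense for the levels $Q=\Delta\mathbb Z$ proposed in [2]. Indeed, as $k\to\infty$,
$$\iota(k\Delta)=\tfrac12(k-\tfrac12)^2\Delta^2+\ln k+\text{const}+o(1).$$
The third differences of this sequence belong to $\Gamma_Q$ and tend to zero. They are not eventually zero, since the term $\ln k$ prevents the sequence from being eventually quadratic.

**Implementation notes:** For finite $Q$, the triples can be ranked by enumerative coding [12], so the algorithm uses polynomially many arithmetic operations. Our bound on the $o(1)$ term decays slowly, and we make no claim about specific packet sizes.

### 4.2 A Lower Bound for Every Layout

One-bit DRIVE has uniform levels and needs no overhead. Any non-uniformity changes this.

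**Theorem 2.** *Every packet code that succeeds with probability at least $1/2$ has $r\ge\log_2e-o(1)$. If it is in-order, then $r=\Omega(\log L)$.*

The second bound is tight, since two explicit endpoints cost $O(\log d)=O(\log L)$ bits.

The proof appears in Appendix B. Intuitively, a nearly full packet needs many possible footprints. Once a fraction $t$ of the other packets is known, at least a fraction $t$ of these footprints is ruled out. The packets therefore share $\int_0^1\log_2\frac1{1-t}\,dt=\log_2e$ bits each. The same constant is the space bound for minimal perfect hashing [13].

Revealing variables in random order is due to Radhakrishnan [14], and we use the continuous form of Linial and Luria [15]. Our setting has an extra obstacle: a possible footprint may lie inside the true one, and then no other packet conflicts with it. We overcome this by conditioning on extra samples to remove correlations, an idea from [16, 17].

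### 4.3 The Resulting Error under Packet Loss

For DME, the client sends as many overflow packets as it needs. Any level too informative to fit in one packet is replaced by zero. This is exponentially rare in $L$, and we include it in the definitions of $\mathbf q$ and $\kappa$.

The sequence numbers are shifted cyclically by a shared uniform offset. We assume that $S$ and the number of packets reach the PS. If a fraction $\delta'$ of the packets is lost, the PS outputs $\hat x=SR^{-1}\tilde{\mathbf q}/(1-\delta')$, where $\tilde{\mathbf q}$ is zero on the missing coordinates.

**Lemma 1.** *Suppose that an adversary who knows only $x$ and the number of packets drops at most a fraction $\delta<1$ of them. Then $\mathbb E[\hat x]=x$, and the vNMSE is at most $\frac{1+v_0}{1-\delta}-1$.*

*Proof.* Condition on everything except the offset. Each coordinate lies in exactly one packet, so it arrives with probability $1-\delta'$. Thus $\hat x$ has conditional mean $\hat x_0$ and conditional second moment $\|\hat x_0\|^2/(1-\delta')$. Taking expectations gives both claims. ∎

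This is the dependence on $\delta$ that [3] obtains for lost coordinates. It now holds for lost packets of an entropy code with $H_Q(1+O(1/L))$ bits per coordinate. With $n$ independent clients, the NMSE, normalized by the average squared norm of the inputs, is at most this bound divided by $n$.

## 5 Conclusions and Future Work

Separate decodability costs $\Theta(1)$ bits per packet, compared with $\Theta(\log L)$ for in-order layouts. We have not determined the exact constant. For equal intervals, our bounds differ by $\log_2(\pi^2/6)<0.72$ bits. When $\Gamma_Q$ is discrete, we do not know whether the optimum depends on its spacing. Finally, both theorems concern exact delivery of $\mathbf q$. Adapting the quantizer to each packet is a different problem, to which our lower bound does not apply.

## A Upper bound proof

We prove Theorem 1. Constants may depend on $p$ and $\sigma$. Set $\zeta=\pi^2/6$ and
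$$\ell=\Big\lfloor\frac{\lambda}{2H}\Big\rfloor,\qquad N_0=\lceil L^{3/4}\rceil,\qquad N=N_0\Big\lfloor\frac{dH}{\lambda N_0}\Big\rfloor,\qquad s_0=\Big\lfloor\frac{\lambda-\ln\zeta}{\sigma}\Big\rfloor-1.$$
Note that $N/L\to\infty$.

Cut $\mathbf q$ into blocks of length $\ell$, the last possibly shorter. The first $N$ are anchors and the next $N$ are partners, which leaves $O(NL^{-1/4})$ blocks. Divide the anchors and partners into *batches* with $N_0$ of each.

An anchor $a$ has *label* $u=\lceil\iota(a)/\sigma\rceil$, and a partner $b$ has label $v=s_0-\lceil\iota(b)/\sigma\rceil$. Their slack is $w=v-u$, so
$$\iota(a)+\iota(b)\ge\lambda-\ln\zeta-4\sigma-\sigma w.\tag{1}$$
Let $\mu$ and $\mu'$ be the laws of the two labels. Let $g$ be the normal density with mean $s_0/2$ and variance $\ell\operatorname{Var}(\iota)/\sigma^2=\Theta(L)$.

**Lemma 2.** *Uniformly in $u$, both $\mu(u)$ and $\mu'(u)$ equal $g(u)+O(L^{-3/4})$.*

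*Proof.* Split a block into two halves, and fix two levels $q,q'$. In the first half, condition on the positions holding $q$ or $q'$ and on all other entries. The number of $q$'s is then binomial, with $\Theta(L)$ trials except with exponentially small probability. Hence shifting this half's information by $\iota(q)-\iota(q')$ changes its law by $O(L^{-1/2})$ in total variation. The same holds for a shift by $\sigma$, which is a fixed integer combination of such differences.

By the Berry–Esseen theorem, the second half's information lies in any given interval of length $\sigma$ with probability $O(L^{-1/2})$. Convolving gives $|\mu(u+1)-\mu(u)|=O(1/L)$.

Now apply Berry–Esseen to $K=\lceil L^{1/4}\rceil$ consecutive labels. Since $g'=O(1/L)$ and $\ell H/\sigma=s_0/2+O(1)$, we get
$$K\mu(u)=Kg(u)+O(K^2/L+L^{-1/2}).$$
This proves the claim for $\mu$. The claim for $\mu'$ follows because $g(s_0-u)=g(u)$. ∎

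**Windows:** Partition the integers into windows of length $\Lambda=\lceil L^{1/10}\rceil$, and keep those on which $g\ge L^{-3/5}$. For $u$ in a kept window, let $\nu(u)$ be the minimum of $\mu$ and $\mu'$ over that window. Lemma 2 and the normal tail bound give, on kept windows,
$$\tfrac12L^{-3/5}\le\nu=O(L^{-1/2}),\qquad \mu,\mu'\le(1+O(L^{-3/20}))\nu,\qquad \sum_u\nu(u)=1-O(L^{-1/10}).\tag{2}$$
The client marks an anchor with a kept label $u$ as *active* with probability $\nu(u)/\mu(u)$, and a partner with probability $\nu(u)/\mu'(u)$. Each of these blocks is then, independently, active with label $u$ with probability $\nu(u)$.

**Lists and codebooks:** Let $W=\lceil4\ln\ln L/\sigma\rceil$ and $\theta=\ln^3L$. For each anchor index $j$, kept label $u$ and slack $0\le w\le W$, the shared randomness defines a list $\mathcal L(j,u,w)$ through independent choices:

- For $w<W$, it contains each partner index of $j$'s batch with probability $\zeta\sigma/(N_0\nu(u))$.
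- For $w=W$, it contains each of the $N$ partner indices with probability $\theta/(N\nu(u))$.

The codebook of packet $j$ consists of the triples $(a,k,b)$ in which $a$ and $b$ have labels $u$ and $u+w$ in one kept window, $0\le w\le W$, and $k\in\mathcal L(j,u,w)$.

At most $\mu(u)e^{\sigma u}$ anchor strings have label $u$, since each has probability at least $e^{-\sigma u}$. Likewise, at most $\mu'(v)e^{\sigma(s_0-v)}$ partner strings have label $v$. Summing over the allowed $(u,w)$, the codebook has size at most
$$K_j=\sum_{u,w}\mu(u)\,\mu'(u+w)\,e^{\sigma(s_0-w)}\,|\mathcal L(j,u,w)|.$$
Using (2) and $\sigma/(1-e^{-\sigma})\le e^{\sigma/2}$,
$$\mathbb E[K_j]\le(1+o(1))\,e^{\sigma s_0}\Big(\frac{\zeta\sigma}{1-e^{-\sigma}}+\theta e^{-\sigma W}\Big)\le(e^{-\sigma/2}+o(1))\,2^L.$$

Each list size is binomial with mean $\Omega(\sqrt L)$, so the standard deviation of $K_j$ is $O(L^{-1/4})\,\mathbb E[K_j]$. Call $j$ *oversized* if $K_j>(1-1/L)2^L$. By Chebyshev's inequality, this has probability $O(L^{-1/2})$. Oversized codebooks are discarded, so every packet has at least $2^L/L$ words left for overflow.

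**First matching round:** For now, treat each window as a cycle. In each batch, consider an active anchor $j$ with label $u$ and an active partner $k$ with label $u+w$, computed cyclically, where $0\le w<W$. Join them by an edge of weight $w$ if $k\in\mathcal L(j,u,w)$. Inactive blocks are isolated vertices.

A matching costs $\sigma w$ for each edge of weight $w$, and $\sigma W$ for each unmatched anchor. The client picks a cheapest matching by a rule that depends only on the weighted graph.

**Lemma 3.** *The expected cost in a batch is at most $(1+o(1))N_0$.*

*Proof.* Aldous [11] proved that in the complete bipartite graph $K_{N_0,N_0}$ with i.i.d. exponential costs of mean 1, the expected minimum cost of a perfect matching tends to $\zeta$. Rescale these costs $c_e$ to have mean $N_0/\zeta$. Form a *reference graph* by keeping the edges with $c_e<\sigma W$ and giving them weights $\lfloor c_e/\sigma\rfloor$. Restricting the optimal assignment to the kept edges shows that the reference graph has expected cost at most $(1+o(1))N_0$.

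We transfer this bound using the fact that matchings can be approximated locally (cf. [18]). In either graph, the minimum cost is $\sigma(WN_0-G)$, where $G$ is the maximum of $\sum_e(W-w_e)$ over matchings. By linear programming duality for bipartite matching, $G$ is the minimum over $z\in[0,W]^{2N_0}$ of
$$f(z)=\sum_iz_i+\sum_{e=\{j,k\}}(W-w_e-z_j-z_k)_+ .$$

Run $T=W^6$ steps of projected subgradient descent from zero with step size $T^{-1/2}$, and let $\bar z$ be the average iterate. The standard guarantee is
$$0\le f(\bar z)-G\le\frac{2N_0W^2+\sum_i(1+\deg i)^2}{2\sqrt T}.$$
In both graphs $\mathbb E[(\deg i)^2]=O(W^2)$, so the expected error is $O(N_0/W)=o(N_0)$.

Split each edge term equally between its endpoints to write $f(\bar z)=\sum_i\phi_i$. Then $0\le\phi_i\le W(1+\deg i)$, and $\phi_i$ is a function of the weighted ball of radius $T+1$ around $i$.

Consider the random tree in which every vertex has an independent $\mathrm{Poisson}(\zeta\sigma)$ number of children through edges of each weight $0,\dots,W-1$. Its first $T+2$ generations have expected size $O(W)^{T+2}=L^{o(1)}$. We compare both graphs with this tree.

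In our graph, $i$ is active with probability $1-O(L^{-1/10})$. By (2) and the Chernoff bound, each kept label occurs on $N_0\nu(u)(1+O(L^{-1/20}))$ active vertices of each side, except with superpolynomially small probability. Given such labels, edges are independent and have probability $O(L^{-3/20})$. Each step of a breadth-first exploration therefore matches the tree's offspring law up to $L^{-\Omega(1)}$ in total variation, and a cycle is found with probability $L^{-\Omega(1)}$. The same holds in the reference graph, where each pair receives each weight with probability $(\zeta\sigma/N_0)(1+O(W/N_0))$.

The two balls can thus be coupled to agree with probability $1-L^{-\Omega(1)}$. By Cauchy–Schwarz, the two values of $\mathbb E[\phi_i]$ differ by $o(1)$. The expected costs then differ by $o(N_0)$. ∎

Batches are independent, and each costs at most $\sigma WN_0$. By Chebyshev's inequality, the total cost is at most $(1+o(1))N$ with probability $1-o(1)$.

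**Second matching round:** Let $A_u$ and $B_u$ count the active anchors and partners with label $u$ that are still unmatched. A cyclic shift of the labels in a window preserves the joint law of the active labels and the weighted graph. Hence $\mathbb E[A_u]$ and $\mathbb E[B_u]$ are constant on each window. They are also equal, because each edge removes one anchor and one partner from the same window.

Independence of the batches bounds both variances by $O(NN_0\nu(u)^2)$. With $u+W$ computed cyclically, it follows that
$$\mathbb E|A_u-B_{u+W}|=O(N\nu(u)L^{-1/8}).$$

Match these two sets greedily using the lists $\mathcal L(j,u,W)$. These supply fresh independent edges with probability $\gamma=\theta/(N\nu(u))$. Process $\min(A_u,B_{u+W})$ anchors. When $i$ of them remain, at least $i$ partners are free, so the expected number of failures is at most $\sum_{i\ge1}(1-\gamma)^i\le1/\gamma$. Summing over $u$, the expected number of unmatched active blocks is $O(N/\theta)$.

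Each new pair has slack $W$, and its anchor was already charged $\sigma W$. Therefore, with probability $1-o(1)$,
$$\sum_{\text{pairs}}\sigma w\le(1+o(1))N.\tag{3}$$

Now dissolve every pair that wraps around its window or has an oversized anchor index. The expected numbers of such pairs are at most $NW/\Lambda$ and $O(NL^{-1/2})$. Every remaining pair belongs to its packet's codebook. Including inactive and remainder blocks, the expected number of unpaired blocks is $O(N/\theta)$. By Markov's inequality, it is at most $N/\ln^2L$ with probability $1-o(1)$.

**Overflow packets:** An overflow word specifies a union of at most four intervals, possibly empty, together with values of total information at most $\lambda-9\ln(d+1)$. There are at most $(d+1)^8\cdot2^L/(d+1)^9\le2^L/L$ such words. The client packs the unpaired coordinates greedily, in order, using the free sequence numbers.

Since $\mathbb E[e^{\iota/2}]<\infty$, with probability $1-o(1)$ every coordinate has information at most $4\ln d$ and every full-length block has information in $[0.4\lambda,0.6\lambda]$. A run of information at most $\lambda$ then meets at most four blocks. So every overflow packet except the last carries information $\lambda-O(\log L)$, and there are at most $N/\ln^2L+1$ of them.

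**Counting:** Let $m'$ be the number of pair and overflow packets. By (1) and (3),
$$m'\lambda-\iota(\mathbf q)\le N(1+\ln\zeta+4\sigma+o(1))+O(N/\ln L)+\lambda.$$
We have $\lambda=o(N)$ and $\sqrt d=o(N)$. The latter gives $\iota(\mathbf q)\le dH+o(N)$ with probability $1-o(1)$.

Since also $N\lambda\le dH$, a fixed number $m\ge N$ of packets with
$$m\lambda\le dH+N(1+\ln\zeta+4\sigma+o(1))$$
suffices with probability $1-o(1)$. Unused packets carry the empty overflow word. Dividing by $m\ln2$ and using $4/\ln2<6$ proves Theorem 1. ∎

## B Lower bound proof

We prove Theorem 2. Entropies are in nats. We may assume $r\le\ln L$, since otherwise both claims hold.

Consider the event that the code succeeds and every coordinate has information at most $4\ln d$. Fix the code's randomness so that this event has probability at least $1/3$, and **condition on it throughout**. Conditioning multiplies probabilities by at most 3.

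By Cauchy–Schwarz, $\mathbb E[\iota(\mathbf q)]\ge dH-O(\sqrt d)$. The packets determine $\mathbf q$, so
$$m\lambda\ge H(M_1,\dots,M_m)\ge\mathbb E[\iota(\mathbf q)]-\ln3\ge dH-O(\sqrt d).$$
In particular $m=\Omega(d/L)$, and hence $\sqrt d=o(m)$. The total correlation of the packets therefore satisfies
$$C:=\sum_jH(M_j)-H(M_1,\dots,M_m)\le m(r\ln2+o(1)).\tag{4}$$

**Most packets are nearly full and nearly disjoint:** For a word $\omega$ of packet $j$, write $F(\omega)$ for its footprint and $\iota(\omega)$ for the information of its values. Then $\Pr[M_j=\omega]\le3e^{-\iota(\omega)}$. There are $e^\lambda$ words, so $\Pr[\iota(M_j)>\lambda+s]\le3e^{-s}$ and $\mathbb E[(\iota(M_j)-\lambda)_+]\le3$.

Let $O_j$ count the coordinates of $F_j$ that another packet also covers, and let $\iota_{\min}=\min_q\iota(q)>0$. Then
$$\sum_j\iota(M_j)\ge\iota(\mathbf q)+\frac{\iota_{\min}}2\sum_jO_j.$$
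Together with $r\le\ln L$, these bounds show that $\mathbb E|\iota(M_j)-\lambda|+\mathbb E[O_j]$ is $O(\log L)$ on average over $j$.

Call $j$ *regular* if this quantity is at most $\ln^2L$. All but $o(m)$ indices are regular. Put $B=\ln^3L$, and call $\omega$ *full* if $|\iota(\omega)-\lambda|\le B$. For regular $j$, with probability $1-o(1)$, the word $M_j$ is full and $O_j\le B$.

**Lemma 4.** *For large $L$, every $j$ and every fixed set $F$,*
$$\Pr\big[M_j\text{ is full and }|F_j\triangle F|\le2L^{1/4}\big]\le L^{-1/5}.$$

*Proof.* On this event, the information of $\mathbf q$ restricted to $F$ is within $B+8L^{1/4}\ln d$ of $\lambda$. We bound the probability of this before conditioning. If $|F|\ge\lambda/(2H)$, it is $O(L^{-1/4}\log L)$ by Berry–Esseen. Otherwise it is $O(1/L)$ by Chebyshev's inequality. Conditioning costs a factor of 3. ∎

**In-order codes:** Lemma 4 gives $H(F_j)\ge(\frac15-o(1))\ln L$ for regular $j$. In an in-order code, each of $M_j$ and $M_{j+1}$ determines $c_j$. Hence
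$$C\ge\sum_{j<m}I(M_j;M_{j+1})\ge\sum_{j<m}H(c_j)\ge\frac12\sum_jH(F_j)=\Omega(m\log L).$$
With (4), this proves the second claim.

**General codes:** Let $Y_{j,t}$ reveal each packet other than $j$, with its index, independently with probability $t$. Order the packets by independent uniform times in $[0,1]$, apply the chain rule, and average over the times. This gives
$$C=\sum_j\int_0^1I(M_j;Y_{j,t})\,dt.\tag{5}$$

**Lemma 5.** *For fixed $t\in(0,1)$, uniformly over regular $j$, we have $I(M_j;Y_{j,t})\ge\ln\frac1{1-t}-o(1)$.*

*Proof.* Write $M=M_j$ and $Y=Y_{j,t}$, and let $P_\omega$ be the law of $Y$ given $M=\omega$. We may assume that $I(M;Y)\le\ln\frac1{1-t}$.

Let $E_\omega$ be the set of outcomes of $Y$ in which the revealed packets cover at most $B$ coordinates of $F(\omega)$. Since $O_j\le B$ with probability $1-o(1)$,
$$\Pr[Y\in E_M]=1-o(1).\tag{6}$$

We first show that, for large $L$,
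$$|F(\omega)\setminus F(\omega')|>L^{1/4}\quad\Longrightarrow\quad P_{\omega'}(E_\omega)\le1-t.\tag{7}$$
Condition on all packets, with $M=\omega'$. Assign each coordinate of $F(\omega)\setminus F(\omega')$ to another packet that covers it. If some packet is assigned more than $B$ coordinates, then $E_\omega$ requires it to stay hidden, which has probability $1-t$. Otherwise at least $L^{1/4}/B$ packets are assigned a coordinate, and $E_\omega$ allows at most $B$ of them to be revealed. This has probability $o(1)$, which proves (7).

Next, let $Y_1,Y_2,\dots$ be conditionally independent copies of $Y$ given $M$. Put $\alpha_k=I(M;Y_k\mid Y_{<k})$. The chain rule gives
$$\alpha_k-\alpha_{k+1}=I(Y_k;Y_{k+1}\mid Y_{<k})\ge0.$$
Since $\alpha_1=O(1)$, this difference is $o(1)$ for some $k\le\lceil\sqrt{\ln L}\rceil$. Set $Z=Y_{<k}$, and rename $Y_k,Y_{k+1}$ as $Y,Y'$. Then
$$I(Y;Y'\mid Z)=o(1),\qquad I(M;Z)=O(\sqrt{\ln L}).$$

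Let $M'$ be a conditionally independent copy of $M$ given $Z$, so that $I(M;M')\le I(M;Z)$. Consider the event that $M$ is full and $|F(M)\triangle F(M')|\le2L^{1/4}$. Under the product of the marginals, it has probability at most $L^{-1/5}$ by Lemma 4. By data processing, its true probability is at most
$$\frac{I(M;M')+\ln2}{\frac15\ln L}=o(1).$$
Since $M$ is full with probability $1-o(1)$, (7) shows that with probability $1-o(1)$,
$$\min\{P_{M'}(E_M),\,P_M(E_{M'})\}\le1-t.\tag{8}$$

Let $\bar P_Z$ be the law of $Y$ given $Z$. For any fixed set $E$,
$$\operatorname{Var}\big(P_{M'}(E)\mid Z\big)=\Pr[Y,Y'\in E\mid Z]-\bar P_Z(E)^2.$$
This is at most the total variation distance between the conditional law of $(Y,Y')$ and $\bar P_Z\otimes\bar P_Z$. Given $Z$, the set $E_M$ is independent of $M'$. Pinsker's and Jensen's inequalities therefore give
$$\mathbb E\big[(P_{M'}(E_M)-\bar P_Z(E_M))^2\big]\le\sqrt{I(Y;Y'\mid Z)/2}=o(1),$$
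and the same holds with $M$ and $M'$ exchanged.

Fix $\varepsilon\in(0,t)$, and let $\beta(Z)=\Pr[\bar P_Z(E_M)>1-t+\varepsilon\mid Z]$. By (8) and the last bound, $\bar P_Z(E_M)$ and $\bar P_Z(E_{M'})$ both exceed $1-t+\varepsilon$ with probability $o(1)$. That probability is $\mathbb E[\beta(Z)^2]$, so $\mathbb E[\beta(Z)]=o(1)$.

Finally, consider the event
$$\{Y\in E_M\ \text{ and }\ \bar P_Z(E_M)\le1-t+\varepsilon\}.$$
By (6) and the bound on $\beta$, it has probability $1-o(1)$. If $M$ and $Y$ were independent given $Z$, its probability would be at most $1-t+\varepsilon$. Data processing gives
$$I(M;Y\mid Z)\ge\ln\frac1{1-t+\varepsilon}-o(1).$$
Since $I(M;Y)=\alpha_1\ge\alpha_k=I(M;Y\mid Z)$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

By (5), Lemma 5 and Fatou's lemma,
$$\liminf\frac Cm\ge\int_0^1\ln\frac1{1-t}\,dt=1.$$
With (4), this gives $r\ge\log_2e-o(1)$ and proves Theorem 2. ∎
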